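# On the computation of higher order prekernels of a cooperative game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle, Kern and Kuipers showed that an allocation in the intersection of the least core and the prekernel can be computed in polynomial time whenever minimum excesses can. Under the same assumption we compute in polynomial time, for every fixed $k$, a least core allocation that induces the prenucleolus in each of its reduced games with at most $k$ players. Their theorem is the case $k=2$. The number of minimum excess computations is $2^k$ times a polynomial independent of $k$, and the base 2 is optimal in the oracle model. More generally, for every symmetric set of transfers that includes the bilateral ones, we determine up to a polynomial factor how many oracle queries are needed to find an element of the associated lexicographic kernel. For $k=2$ we also weaken the assumption: a polynomial separation algorithm for one given non-empty $\varepsilon$-core suffices.

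*Key words and phrases.* Least core, prenucleolus, prekernel, lexicographic kernel, reduced game, query complexity, ellipsoid method.

## 1. Introduction

Many algorithms in cooperative game theory rest on a subroutine that finds the minimum excess of a given allocation. Faigle, Kern and Kuipers [2001] proved that this subroutine alone yields, in polynomial time, an allocation in the least core and the prekernel. They later strengthened the conclusion to membership in the lexicographic kernel (Faigle *et al.* [2006]). To our knowledge, this is the strongest general result under their assumption. More recent methods reach the nucleolus but assume more, for example convexity (Maggiorano *et al.* [2025]), a dynamic program for the minimum excess (Könemann and Toth [2020]), or the ability to minimize the excess outside a linear subspace (Ebert and Ellerbrock [2026], Lu *et al.* [2026]). Ebert and Ellerbrock show that the last problem is in general harder than the minimum excess problem.

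We ask how far one can get towards the prenucleolus with the original subroutine. An allocation lies in the prekernel if it induces the prenucleolus in all its two-player reduced games. Katsev and Yanovskaya [2009] replaced two by $k$ and obtained a chain of *$k$-prekernels*, which leads from the prekernel ($k=2$) to the prenucleolus ($k=n$, the number of players). Our results are the following.

1. If minimum excesses are computable in polynomial time, then so is, for every fixed $k$, an allocation in the least core and the $k$-prekernel. It even lies in a lexicographic kernel of order $k$, so both theorems of Faigle *et al.* follow from the case $k=2$. Up to polynomial factors, the algorithm takes time $n^k$ but computes only $2^k$ minimum excesses (Theorem 5.2).

2. In the oracle model we treat arbitrary systems of multilateral transfers. Up to a polynomial factor, the number of queries needed for the associated lexicographic kernel equals a combinatorial parameter of the system, its *width* (Theorems 5.1 and 6.1). In particular, polynomially many queries suffice for a least core element of the $k$-prekernel if and only if $k=O(\log n)$.

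3. For $k=2$ it is enough to separate over one given non-empty $\varepsilon$-core (Theorem 7.1). Unless $P=NP$, this assumption is strictly weaker than that of Faigle *et al.*

Our algorithm is a sequence of linear programs in the manner of Maschler *et al.* [1979] and Faigle *et al.* [2006]. Two observations keep the number of queries small. A transfer needs no further attention once it is no longer parallel to the current optimal polytope. The remaining transfers, however many there are, can be replaced by a linear basis.

Sections 2 and 3 fix the definitions and the computational model. Section 4 describes the lexicographic kernels by linear programs, which we solve in Section 5. Lower bounds follow in Section 6 and the weaker assumption in Section 7.

## 2. Basic definitions

A *cooperative game* $(N,c)$ has $n=|N|\ge2$ players and a cost function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ and denote incidence vectors by $\chi_S$ and $\chi_i$. A coalition is *non-trivial* if it differs from $\emptyset$ and $N$.

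An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$. The *excess* of $S$ is $e(S,x)=c(S)-x(S)$, and $e_{min}(x)$ is the smallest excess of a non-trivial coalition. The *$\varepsilon$-core* consists of the allocations with $e_{min}(x)\ge\varepsilon$. The choice $\varepsilon=0$ gives the core. The largest $\varepsilon$ with a non-empty $\varepsilon$-core gives the polytope $\mathrm{leastcore}(c)$.

The *prenucleolus* $\eta(c)$ is the unique allocation that lexicographically maximizes the non-decreasingly ordered vector of non-trivial excesses (*cf.* Schmeidler [1969]). All our lexicographic comparisons use the following fact.

> **(2.1)** If two vectors $u,v$ agree outside an index set $J$ and $\min_J u<\min_J v$, then the ordered version of $u$ is lexicographically smaller than that of $v$.

Indeed, with $\tau=\min_Ju$, the two vectors have the same entries below $\tau$, and $u$ has more entries equal to $\tau$.

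A *transfer* is a vector $y\in\mathbb R^N\setminus\{0\}$ with $y(N)=0$. We set

$$\mathcal N(y):=\{S\subseteq N\mid y(S)\neq0\},\qquad s_y(x):=\min\{e(S,x)\mid y(S)>0\}.$$

The allocation $x$ is *$y$-stable* if $s_y(x)=s_{-y}(x)$. For a *bilateral* transfer $y=\chi_i-\chi_j$, the number $s_y(x)$ is the usual surplus $s_{ij}(x)$. So the *prekernel* $\mathcal K^*(c)$ consists of the allocations that are stable for all bilateral transfers. The next lemma is a form of Kohlberg's [1971] criterion.

**Lemma 2.1.** *An allocation $x$ equals $\eta(c)$ if and only if it is $y$-stable for every transfer $y$.*

*Proof:* Suppose $s_y(x)<s_{-y}(x)$. For small $t>0$, all coalitions in $\mathcal N(y)$ have excess greater than $s_y(x)$ at $x-ty$, and the other excesses are the same as at $x$. Hence $x\ne\eta(c)$ by (2.1).

Conversely, suppose that $x\neq\eta(c)$ is $y$-stable for $y=\eta(c)-x$. The minimum excess on $\mathcal N(y)$ equals $s_y(x)$ at $x$ and is smaller at $\eta(c)$. By (2.1), this contradicts the optimality of $\eta(c)$. ◇

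The *reduced game* of $x$ on $K\subseteq N$ (Davis and Maschler [1965]) is given by $c_{K,x}(\emptyset)=0$, $c_{K,x}(K)=x(K)$ and

$$c_{K,x}(A)=\min\{c(A\cup R)-x(R)\mid R\subseteq N\setminus K\}\qquad(\emptyset\ne A\subsetneq K).$$

The *$k$-prekernel* $\mathcal K_k^*(c)$ is the set of allocations $x$ whose restriction to $K$ is the prenucleolus of $(K,c_{K,x})$ whenever $2\le|K|\le k$.

In the reduced game, $A$ has excess $\min_R e(A\cup R,x)$. A transfer with support in $K$ therefore has the same surplus in both games. Let $Y^{\le k}$ be the set of transfers with at most $k$ non-zero entries. Lemma 2.1, applied to the reduced games, gives

$$\mathcal K^*_k(c)=\{x\mid x\text{ is a }y\text{-stable allocation for all }y\in Y^{\le k}\}.\tag{2.2}$$

In particular, $\mathcal K^*(c)=\mathcal K^*_2(c)\supseteq\dots\supseteq\mathcal K^*_n(c)=\{\eta(c)\}$.

A *transfer system* is a set $Y$ of transfers that satisfies $Y=-Y$ and contains the bilateral transfers. Although $Y$ may be infinite, $s_y$ depends only on the family $\{S\mid y(S)>0\}$. We list one value $s_y(x)$ for each family that occurs for $y\in Y$, and order the list non-decreasingly. The *lexicographic $Y$-kernel* $\mathcal L_Y(c)$ is the set of allocations that lexicographically maximize this list.

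For $Y=Y^{\le k}$ we write $\mathcal L_k(c)$. Thus $\mathcal L_2(c)$ is the classical lexicographic kernel (see Yarom [1981]).

## 3. Computational assumptions

We use the model of Faigle *et al.* [2001]. A game in a class $\mathcal C$ has rational costs. It is given by $N$, a bound $\langle c\rangle$ on the encoding length of the costs, and an oracle for $c$. If the game has an explicit description, such as a graph, this description is part of the input.

**Assumption (CCM):** *The number $e_{min}(x)$ is computable in polynomial time for all games in $\mathcal C$ and all rational allocations $x$.*

A *query* is the evaluation of one number $c(S)$ or $e_{min}(x)$. In the *oracle model*, queries are the only access to the game and are the only steps counted.

For disjoint $A,B\subseteq N$, we call

$$Q(A,B):=\{S\subseteq N\mid A\subseteq S,\ S\cap B=\emptyset\}$$

a *cube*. The perturbation by which Faigle *et al.* [2001] compute $s_{ij}$ extends to cubes.

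**Lemma 3.1.** *Let $Q$ be a cube of non-trivial coalitions and $x$ a rational allocation. The minimum of $e(\cdot,x)$ on $Q$, and a minimizer, can be found with at most $n$ queries and polynomially many further operations.*

*Proof:* We have $Q=Q(A,B)$ with $A,B\ne\emptyset$. The transfer $d=|B|\chi_A-|A|\chi_B$ satisfies $d(S)=|A||B|$ for $S\in Q$ and $d(S)\le|A||B|-1$ otherwise. The number $M=1+2^{\langle c\rangle+1}+2\|x\|_1$ exceeds the difference of any two excesses at $x$. Hence

$$e_{min}(x+Md)=\min_{S\in Q}e(S,x)-M|A||B|.$$

To find a minimizer, take the players outside $A\cup B$ in turn. Add a player to $A$ if this leaves the minimum unchanged, and to $B$ otherwise. ◇

The *width* $w(y)$ of a transfer is the smallest number of cubes whose union is $\mathcal N(y)$. Equivalently, it is the smallest number of terms in a disjunctive normal form of the condition $y(S)\ne0$. We put $w(Y):=\max_{y\in Y}w(y)$.

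**Example 3.1:**

(1) If $y$ has support $K$, then $\mathcal N(y)$ is the union of the cubes $Q(A,K\setminus A)$ with $A\subseteq K$ and $y(A)\neq0$. So $w(Y^{\le k})\le2^k$, and bilateral transfers have width 2.

(2) Suppose that $y$ vanishes on exactly $z$ subsets of its support. Then $w(y)\le nz$. To see this, order the support. For $S\in\mathcal N(y)$, take the shortest initial segment on which $S$ differs from each of the $z$ subsets. The trace of $S$ on this segment defines a cube in $\mathcal N(y)$. It arises from the trace of one of the $z$ subsets by switching the last player, so at most $nz$ cubes occur.

For instance, $y=(1,\dots,1,-1,3-n)$ with $n\ge5$ has $z=2n-2$. It involves all players but has width below $2n^2$. ◇

### 3.1. The ellipsoid method

A polyhedron $P\subseteq\mathbb R^d$ has *facet complexity* at most $\varphi$ if it is the solution set of rational inequalities of encoding length at most $\varphi$ each. We need two standard results on such polyhedra.

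**(E1)** Given a separation oracle for $P$, one can maximize a rational linear function over $P$, and compute the affine hull of $P$, in oracle-polynomial time with respect to $d$, $\varphi$ and the size of the objective (Grötschel *et al.* [1993], Theorem 6.4.9 and Section 6.5).

**(E2)** Every vertex of $P$ has encoding length at most $4d^2\varphi$ (Schrijver [1986], Theorem 10.2).

## 4. Describing the lexicographic kernels

Fix a transfer system $Y$. For a non-empty polyhedron $P$, let $\mathrm{dir}(P)$ be the linear space spanned by the differences of its points. Starting from the set $P_0$ of all allocations, we define for $r=1,2,\dots$

$$Y_r:=Y\cap\mathrm{dir}(P_{r-1}),\qquad\mathcal F_r:=\bigcup_{y\in Y_r}\mathcal N(y).$$

If $Y_r=\emptyset$, we stop and put $m:=r-1$. Otherwise we consider

$$\max\{t\mid x\in P_{r-1},\ e(S,x)\ge t\text{ for all }S\in\mathcal F_r\}.\tag{LP$_r$}$$

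This program is feasible. It is bounded because $\mathcal F_r$ is closed under complements and $e(S,x)+e(N\setminus S,x)$ does not depend on the allocation $x$. Let $\varepsilon_r$ be its optimal value and $P_r$ the set of its optimal allocations. Thus

$$P_r=\{x\in P_0\mid e(S,x)\ge\varepsilon_j\text{ for all }j\le r,\ S\in\mathcal F_j\}.\tag{4.1}$$

Since $Y_1=Y$ contains the bilateral transfers, $\mathcal F_1$ consists of all non-trivial coalitions, and $P_1=\mathrm{leastcore}(c)$. The sets $P_r$, $Y_r$ and $\mathcal F_r$ decrease with $r$, and so $\varepsilon_1\le\varepsilon_2\le\cdots$. From $Y_r=-Y_r$ we get

$$\min_{y\in Y_r}s_y(x)=\min_{S\in\mathcal F_r}e(S,x).\tag{4.2}$$

**Lemma 4.1.** *Assume $Y_r\neq\emptyset$. Then*

(i) *$\dim P_r<\dim P_{r-1}$. In particular, $m\le n-1$.*

(ii) *$s_y(x)=\varepsilon_r$ for all $y\in Y_r\setminus Y_{r+1}$ and all $x\in P_r$.*

*Proof:* Let $x^\circ$ lie in the relative interior of $P_r$. An inequality of (4.1) that is tight at $x^\circ$ is tight on all of $P_r$.

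(i) Since $\varepsilon_r$ is optimal, some $S\in\mathcal F_r$ has $e(S,x^\circ)=\varepsilon_r$. So every vector in $\mathrm{dir}(P_r)$ vanishes on $S$. By the definition of $\mathcal F_r$, some vector in $\mathrm{dir}(P_{r-1})$ does not.

(ii) Equation (4.2) gives $s_y(x)\ge\varepsilon_r$. As $y\notin\mathrm{dir}(P_r)$, the allocation $x^\circ+ty$ lies outside $P_r$ for every $t>0$. Hence some inequality $e(S,\cdot)\ge\varepsilon_j$ of (4.1) is tight at $x^\circ$ and has $y(S)>0$. It follows that $s_y(x)\le e(S,x)=\varepsilon_j\le\varepsilon_r$. ◇

**Theorem 4.1.** *$\mathcal L_Y(c)=P_m$. This is a non-empty polytope in the least core, and its elements are $y$-stable for all $y\in Y$. In particular,*

$$\mathcal L_k(c)\subseteq\mathrm{leastcore}(c)\cap\mathcal K_k^*(c).$$

*Proof:* Each $y\in Y$ belongs, together with $-y$, to one of the sets $Y_r\setminus Y_{r+1}$ with $r\le m$. By Lemma 4.1(ii), $s_y=s_{-y}=\varepsilon_r$ on $P_m$. So all points of $P_m$ are $y$-stable and have the same list of surpluses.

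Let $x\in P_m$, and let $x'$ be an allocation outside $P_m$, say $x'\in P_{r-1}\setminus P_r$. By Lemma 4.1(ii), $s_y(x')=s_y(x)$ for all $y\in Y\setminus Y_r$. By (4.2),

$$\min_{y\in Y_r}s_y(x')<\varepsilon_r\le\min_{y\in Y_r}s_y(x).$$

So the list of $x'$ is lexicographically smaller by (2.1). The last assertion follows from (2.2). ◇

Raising the order can shrink these sets considerably.

**Example 4.1:** Let $n=2h\ge4$, and let $y$ have $h$ entries $1$ and $h$ entries $-1$. Put $c(S)=0$ if $y(S)=0$, and $c(S)=1$ otherwise. Pairs of players of opposite sign and their complements have cost 0. Hence the least core is the segment $\{ty\mid |t|\le1/h\}$.

For every $k<n$ we have $m=1$, so $\mathcal L_k(c)$ is the whole segment. Only its midpoint is $y$-stable. With four players, for instance, the theorems of Faigle *et al.* permit the output $(\frac12,\frac12,-\frac12,-\frac12)$, although the game is symmetric in the two pairs. Order 4 enforces the output $0$. ◇

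## 5. Computing an element in $\mathcal L_Y(c)$

To solve the programs (LP$_r$), we need a short description of $\mathcal F_r$ and a bound on the size of $\varepsilon_r$. Let $W\ge w(Y)$.

**Lemma 5.1.** *If $y^1,\dots,y^d\in Y_r$ form a basis of the linear hull of $Y_r$, then $\mathcal F_r=\mathcal N(y^1)\cup\dots\cup\mathcal N(y^d)$. Hence $\mathcal F_r$ is a union of at most $nW$ cubes.*

*Proof:* If $y^1,\dots,y^d$ vanish on $S$, then so does every linear combination of them. ◇

The next argument is known for the nucleolus (see, *e.g.*, Lu *et al.* [2026], proof of Theorem 1).

**Lemma 5.2.** *The encoding length of $\varepsilon_r$ is bounded by a polynomial in $n$ and $\langle c\rangle$ that depends neither on $r$ nor on $Y$.*

*Proof:* Let $F_0$ be the polyhedron of all $(x,t_1,\dots,t_r)$ with $x(N)=c(N)$ and

$$x(S)+t_j\le c(S)\qquad(j\le r,\ S\in\mathcal F_j).$$

It has fewer than $2n$ variables and facet complexity $O(n+\langle c\rangle)$. Let $F_j$ be the set of points of $F_{j-1}$ with $t_j=\varepsilon_j$. By (4.1), every point of $F_{j-1}$ has $x\in P_{j-1}$ and hence $t_j\le\varepsilon_j$. So $F_j$ is a face of $F_{j-1}$.

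Consequently, $F_r=P_r\times\{(\varepsilon_1,\dots,\varepsilon_r)\}$ is a non-empty bounded face of $F_0$. It contains a vertex of $F_0$, and (E2) applies. ◇

**Algorithm LEXKER:**

(0) *(Initialization):* Set $r:=1$ and $V:=\{y\mid y(N)=0\}$.

(1) *(Iteration):*

- (1.0) Decide whether $Y\cap V=\emptyset$. If not, find a list $\mathcal Q_r$ of at most $nW$ cubes whose union is $\mathcal F_r=\bigcup_{y\in Y\cap V}\mathcal N(y)$.
- (1.1) IF $Y\cap V=\emptyset$ THEN output a point of $P_{r-1}$ and STOP.
- (1.2) Compute the optimal value $\varepsilon_r$ of (LP$_r$).
- (1.3) Compute $V:=\mathrm{dir}(P_r)$, increase $r$ by 1 and GOTO (1.0).

The algorithm is correct by Theorem 4.1, and it reaches step (1.0) at most $n$ times. This step makes no queries. The space $V$ is always the orthogonal complement of a set of incidence vectors, so step (1.0) could be read from a finite table that depends on $Y$ but not on $c$.

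The other steps are carried out by (E1). By (4.1) and Lemma 5.2, the polytopes $P_r$ and the feasible regions of the programs (LP$_r$) have facet complexity polynomial in $n$ and $\langle c\rangle$. So the number and the size of the points to be separated are polynomial as well, independently of $Y$ and $W$.

To separate a point $(x,t)$ for (LP$_r$), we first test $x(N)=c(N)$. Then we minimize $e(\cdot,x)$ over each of the at most $n^2W$ cubes in $\mathcal Q_1,\dots,\mathcal Q_r$. Lemma 3.1 applies because every transfer vanishes on $\emptyset$ and $N$. We compare the minimum with $\varepsilon_j$ for a cube of $\mathcal Q_j$, $j<r$, and with $t$ for a cube of $\mathcal Q_r$. If it is smaller, the minimizer gives a violated inequality. If this never happens, $(x,t)$ is feasible. Separation for $P_r$ is the case $t=\varepsilon_r$. This proves the following bound.

**Theorem 5.1.** *There is a polynomial $p$ with the following property. For every transfer system $Y$ and every $W\ge w(Y)$, LEXKER finds an element of $\mathcal L_Y(c)$ with at most $W\cdot p(n,\langle c\rangle)$ queries, each of size at most $p(n,\langle c\rangle)$. Outside step (1.0), it performs at most $W\cdot p(n,\langle c\rangle)$ further operations.*

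The number of transfers in $Y$ does not enter the bound. For $W\ge2$ we may take for $Y$ the set of *all* transfers of width at most $W$, and obtain one least core allocation that is stable for all of them.

For $Y=Y^{\le k}$ and $W=2^k$, step (1.0) is linear algebra. The set $(Y\cap V)\cup\{0\}$ is the union of the spaces

$$V_K=\{y\in V\mid y_i=0\text{ for all }i\notin K\},\qquad |K|=k.$$

We compute a basis of each $V_K$ by Gaussian elimination, and keep a basis vector whenever it is independent of those kept so far. The kept vectors satisfy the hypothesis of Lemma 5.1, and Example 3.1(1) supplies at most $2^k$ cubes for each. Up to a polynomial factor, this takes time $\binom nk+2^k\le2n^k$. We arrive at our main result.

**Theorem 5.2.** *Assume that (CCM) holds for the class $\mathcal C$. Then there is an algorithm that, given $(N,c)\in\mathcal C$ and $2\le k\le n$, computes an allocation*

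$$x\in\mathcal L_k(c)\subseteq\mathrm{leastcore}(c)\cap\mathcal K^*_k(c).$$

*Its running time is at most $n^k$ times a polynomial in the input size, and it makes at most $2^k p(n,\langle c\rangle)$ queries. Neither polynomial depends on $k$. In particular, the algorithm is polynomial for every fixed $k$.*

Since $\eta(c)$ belongs to $\mathrm{leastcore}(c)\cap\mathcal K_k^*(c)$, the algorithm returns the prenucleolus whenever this set is a single point.

## 6. Lower bounds

### 6.1. The number of queries

If a transfer vanishes only on $\emptyset$ and $N$, its width is at most $n$: number the players cyclically and take the cubes $Q(\{i\},\{i+1\})$. We therefore fix a transfer $y$ that vanishes on some non-trivial coalition.

We use the standard device of hiding one slightly cheaper set. Let

$$c_0(S)=\begin{cases}0&\text{if }y(S)=0\\ n+1&\text{otherwise.}\end{cases}$$

For $T\in\mathcal N(y)$, let $c_T$ agree with $c_0$ except that $c_T(T)=n$. In $c_0$, the excesses of a non-trivial coalition outside $\mathcal N(y)$ and of its complement add up to 0. Hence $e_{min}(x)\le0$ for every allocation $x$, with equality for $x=0$.

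**Lemma 6.1.** *If a query distinguishes $c_0$ from some $c_T$, then there is a cube $Q\subseteq\mathcal N(y)$ that contains all $T$ for which it does.*

*Proof:* For a query $c(S)$ take $Q=\{S\}$. For a query $e_{min}(x)$ take $Q=Q(A,B)$ with

$$A=\{i\mid x_i\ge1\},\qquad B=\{i\mid x_i\le-1\}.$$

Let $\mu$ be the answer for $c_0$. As $\mu\le0$, we have $\mu\le c_0(S)-x(S)$ for all $S$, including $\emptyset$ and $N$. If the answer for $c_T$ is different, then $n-x(T)<\mu$, and so

$$x(S)<x(T)+c_0(S)-n\qquad\text{for all }S\subseteq N.\tag{6.1}$$

In particular, $x(S)<x(T)+1$ for all $S$. Applied to $T\cup\{i\}$ and $T\setminus\{i\}$, this shows $T\in Q$.

Every $S\in Q$ differs from $T$ only in players with $|x_i|<1$, so $x(S)\ge x(T)-n$. Now (6.1) gives $c_0(S)>0$. Thus $Q\subseteq\mathcal N(y)$. ◇

We call $y$ *elementary* if the vectors $\chi_S$ with $y(S)=0$ span the hyperplane orthogonal to $y$.

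**Theorem 6.1.** *Let $y$ be a transfer that vanishes on some non-trivial coalition. Consider either of the following tasks in the oracle model, for games with costs in $\{0,n,n+1\}$:*

(a) *find an element of $\mathcal L_Y(c)$, where $Y$ is a transfer system containing $y$;*

(b) *find a $y$-stable element of $\mathrm{leastcore}(c)$, where $y$ is elementary.*

*In the worst case, a deterministic algorithm needs at least $w(y)$ queries, and a randomized algorithm with success probability $2/3$ needs at least $w(y)/(2n)$ queries.*

*Proof:* In $c_T$, one of the numbers $s_y(0)$, $s_{-y}(0)$ equals $n$ and the other equals $n+1$. So $0$ is a wrong answer for $c_T$ in both tasks.

We claim that $0$ is the only correct answer for $c_0$. The least core of $c_0$ is its core. On it, $x(S)=0$ holds whenever $y(S)=0$, and it contains $ty$ for all small $|t|$.

In case (a), these facts give $y\in Y_2$ and $\mathcal F_2=\mathcal N(y)$. The allocation $0$ shows $\varepsilon_2\ge n+1$. So every $x\in P_2$ has $x(S)\le0$ for all $S$, and $x(N)=0$ forces $x=0$.

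In case (b), the least core lies on the line spanned by $y$. The function $s_y(ty)-s_{-y}(ty)$ is strictly decreasing in $t$ and vanishes at $t=0$. This proves the claim.

Now run a deterministic algorithm on $c_0$, and collect the cubes that Lemma 6.1 assigns to its queries. If some $T\in\mathcal N(y)$ were not covered, the run on $c_T$ would be the same and would end with the wrong answer $0$. So there are at least $w(y)$ cubes.

A randomized algorithm outputs $0$ with probability at least $2/3$ on $c_0$ and at most $1/3$ on $c_T$. A run on $c_0$ thus covers any given $T$ with probability at least $1/3$. After $2n$ independent runs, $T$ remains uncovered with probability at most $(4/9)^n<2^{-n}$. Hence some $2n$ runs together cover $\mathcal N(y)$. ◇

If $w(Y)>n$, the deterministic query complexity of $\mathcal L_Y$ therefore lies between $w(Y)$ and $w(Y)\,p(n,\langle c\rangle)$. Part (b) shows that, for elementary transfers, the lexicographic requirement is not responsible for this cost. Up to a polynomial factor, stability for one elementary transfer of width $W$ is as expensive within the least core as stability for all transfers of width at most $W$.

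**Corollary 6.1.** *Let $4\le k\le n$ and $h=\lfloor k/2\rfloor$. In the oracle model, finding an element of $\mathrm{leastcore}(c)\cap\mathcal K_k^*(c)$ requires at least $\binom{2h}{h+1}=\Omega(2^k/\sqrt k)$ deterministic queries. For randomized algorithms the bound is divided by $2n$.*

*Proof:* Let $y$ have $h$ entries $1$, $h$ entries $-1$, and zeros elsewhere. It vanishes on the pairs of opposite sign and on the singletons outside its support. Only the multiples of $y$ do so, and hence $y$ is elementary.

The support has $\binom{2h}{h+1}$ subsets $S$ with $y(S)=1$. Suppose that a cube contains two of them, and let $i$ be a player in which they differ. Switching $i$ in a suitable one of the two gives a member of the cube on which $y$ vanishes. So a cube in $\mathcal N(y)$ contains at most one of these sets, and $w(y)\ge\binom{2h}{h+1}$. Now apply (2.2) and Theorem 6.1(b). ◇

### 6.2. The running time

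A *list game* is given by a list of coalitions with their costs, and a number $M$, at least as large as these, which is the cost of every other non-empty coalition. List games satisfy (CCM). Indeed, $e_{min}(x)$ is the minimum of the listed non-trivial excesses and of $M-\max_{\emptyset\ne S\ne N}x(S)$.

The problem 1-in-3-SAT asks for an assignment that makes exactly one of the three literals of each clause true. The exponential time hypothesis implies that, for some $\delta>0$, instances with $v$ variables cannot be decided in time $O(2^{\delta v})$. This follows from the sparsification lemma of Impagliazzo *et al.* [2001] and the reduction of Schaefer [1978], which adds a constant number of variables per clause.

**Theorem 6.2.** *Under the exponential time hypothesis, there is a $\gamma>0$ such that, for every sufficiently large fixed $k$, no algorithm finds an element of $\mathcal L_k(c)$ for all list games in time $O(L^{\gamma k})$, where $L$ is the input length.*

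*Proof:* Let $\ell=k-2\ge2$. Split the variables of a 1-in-3-SAT instance into $\ell$ groups of size at most $\lceil v/\ell\rceil$. Let $U_i$ be the set of assignments to group $i$ that make at most one literal of each clause true. With four further players $g,z,a,b$, put

$$N'=U_1\cup\dots\cup U_\ell\cup\{g,z\},\qquad N=N'\cup\{a,b\}.$$

Let $D_j$ be the set of those assignments in $U_1\cup\dots\cup U_\ell$ that make a literal of clause $j$ true. Let $\mathcal H$ consist of $N'$, the sets $U_i\cup\{g\}$ and the sets $D_j\cup\{g\}$. Define

$$V=\{y\mid y(N)=0,\ y(H)=0\text{ for all }H\in\mathcal H\}.$$

A vector $y\in V$ with $y_g=-1$ satisfies $y(U_i)=1$, $y(D_j)=1$ and $y_z=1-\ell\neq0$. If it has at most $k$ non-zero entries, it therefore selects exactly one assignment from each $U_i$, with coefficient 1, and these form a solution. Conversely, every solution gives such a vector. So the instance is solvable if and only if some $y\in V\cap Y^{\le k}$ has $y_g\ne0$.

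If $y_g=0$ throughout $V$, we reject. Otherwise we compute $u\in V$ with $u_g=-2$ and $u_a=u_b=0$, and define a list game with these costs:

- $0$ for $N$, the members of $\mathcal H$ and their complements;
- $2$ for $\{g,a\}$, $\{g,b\}$ and $N\setminus\{g\}$;
- $M=\|u\|_1+4$ for all other non-empty coalitions.

The first two cases do not overlap, since $u$ vanishes on the coalitions of the first and on none of the second.

Apply Section 4 with $Y=Y^{\le k}$. The complementary pairs of cost 0 and the allocation $0$ give $\varepsilon_1=0$ and $P_1\subseteq V$. All other non-trivial coalitions have positive excess at $0$, so $\mathrm{dir}(P_1)=V$. Hence $\mathcal F_2$ contains no coalition of cost 0. It contains $\{g,a\}$ and $\{g,b\}$ because $\chi_a-\chi_b\in V$. On $V$, the excesses of these two coalitions have average $2-x_g$, so

$$2-x_g\ge\varepsilon_2\qquad\text{for all }x\in P_2.$$

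If the instance is solvable, then $N\setminus\{g\}\in\mathcal F_2$, so $2+x_g\ge\varepsilon_2$ holds on $P_2$ as well. The allocation $0$ shows $\varepsilon_2\ge2$, and therefore $x_g=0$ on $P_2$.

If it is not solvable, then $N\setminus\{g\}\notin\mathcal F_2$. The allocation $u$ lies in $P_1$ and gives every member of $\mathcal F_2$ an excess of at least 4. Therefore $x_g\le-2$ on $P_2$.

Any element of $\mathcal L_k(c)\subseteq P_2$ thus decides the instance. For fixed $k$, the length of the game and the time to build it are $O(2^{\beta v/\ell})$, where $\beta$ is an absolute constant. Since $k\le2\ell$, the theorem follows with $\gamma=\delta/(2\beta)$ as soon as $\ell\ge\beta/\delta$. ◇

## 7. Games with a separable core

Faigle *et al.* [2001] ask whether their assumption is the minimal one for computing a prekernel element. We show that their conclusion, and that of Faigle *et al.* [2006], holds under a weaker one.

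**Assumption (CSEP):** *For every game in $\mathcal C$ one can compute, in polynomial time, a number $\varepsilon$ whose $\varepsilon$-core is non-empty, and solve the separation problem for this $\varepsilon$-core in polynomial time.*

(CCM) implies (CSEP): take $\varepsilon=e_{min}(x)$ for the allocation $x$ with equal entries, and separate with Lemma 3.1 applied to the cubes $Q(\{i\},\{j\})$. For games with a non-empty core, it is enough to separate over the core.

**Theorem 7.1.** *If (CSEP) holds for $\mathcal C$, then an allocation in $\mathcal L_2(c)\subseteq\mathrm{leastcore}(c)\cap\mathcal K^*(c)$ can be computed in polynomial time for every $(N,c)\in\mathcal C$.*

*Proof:* Let $C$ be the given $\varepsilon$-core. We use the geometric description of surpluses due to Maschler *et al.* [1979]. For $x\in C$, $t\ge\varepsilon$ and a bilateral transfer $y$,

$$s_y(x)\ge t\iff x+(t-\varepsilon)y\in C.\tag{7.1}$$

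Indeed, the move lowers the excesses of the coalitions with $y(S)>0$ by exactly $t-\varepsilon$ and lowers no others.

Consider Section 4 with $Y$ the set of bilateral transfers. Since $C\ne\emptyset$, we have $\varepsilon_r\ge\varepsilon$ and $P_r\subseteq C$ for all $r\geq1$. We may therefore add the constraints $x\in C$ and $t\ge\varepsilon$ to (LP$_r$). By (4.1), (4.2) and (7.1), the remaining constraints become

$$x+(\varepsilon_j-\varepsilon)y\in C\quad(j<r,\ y\in Y_j),\qquad x+(t-\varepsilon)y\in C\quad(y\in Y_r).$$

Each of these $O(n^3)$ conditions says that an affine image of $(x,t)$ lies in $C$. If one fails, we separate the image from $C$ and substitute the affine map into the resulting inequality. This solves the separation problem for the modified (LP$_r$) and, with $t=\varepsilon_r$, for $P_r$.

The facet complexities are polynomial by Lemma 5.2, so (E1) yields $\varepsilon_r$ and $\mathrm{dir}(P_r)$. We obtain $Y_{r+1}$ by testing each bilateral transfer. After at most $n-1$ rounds we output a point of $P_m=\mathcal L_2(c)$. ◇

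In the *coloring game* of a graph $G$ (Deng *et al.* [1999]), the players are the vertices and $c(S)$ is the chromatic number of the subgraph induced by $S$.

**Corollary 7.1.** *Coloring games on perfect graphs satisfy (CSEP), so an element of $\mathcal L_2(c)$ is computable in polynomial time. Computing $e_{min}$ for these games is NP-hard.*

*Proof:* The core consists of the allocations with $x(I)\le1$ for all stable sets $I$. As $G$ is perfect, it contains the incidence vector of a maximum clique. Chromatic numbers and maximum weight stable sets of perfect graphs are computable in polynomial time (Grötschel *et al.* [1993], Chapter 9). So (CSEP) holds with $\varepsilon=0$.

Given a chordal graph $H$ with $h\ge1$ vertices and an integer $q\geq 1$, it is NP-hard to compute the largest order $\alpha$ of a $q$-colorable induced subgraph (Yannakakis and Gavril [1987]). Let $G$ be the disjoint union of $H$, a clique $K$ on $q$ vertices, and an isolated vertex $z$. This graph is perfect. Let $x$ be the allocation with entries $h+1$ on $K$ and $1/(h+1)$ on $H$. Its remaining entry $x_z$ is negative.

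Removing $z$ from a coalition, or adding a vertex of $K$, lowers the excess. So a coalition of minimum excess contains $K$ and avoids $z$. Since the vertices of $H$ have total weight below 1, it has cost $q$. Hence $e_{min}(x)=-qh-\alpha/(h+1)$. ◇

## 8. Open problems and remarks

Theorems 5.2 and 7.1 cannot be combined by an algorithm that uses only oracles for $c$ and for core separation. Take $y=(1,1,-1,-1,0,\dots,0)$ in Section 6.1. The game $c_0$ and the $2^{n-1}$ games $c_T$ with $y(T)=\pm1$ all have the core $\{ty\mid|t|\le(n+1)/2\}$, so they can share one separation oracle. A deterministic algorithm must then ask for all these values $c(T)$ to find an element of $\mathrm{leastcore}(c)\cap\mathcal K_4^*(c)$.

For $k$ of order $\log n$, our algorithm makes polynomially many queries, but its running time is not polynomial. The only obstacle is the search through the sets $K$ in step (1.0). If we ask for the prenucleolus property only on the pairs and on an explicit list of player sets of size $O(\log n)$, the search is confined to these, and the algorithm is polynomial under (CCM).

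Theorem 6.2 shows that, under the exponential time hypothesis, the exponent of the running time must grow linearly with $k$ for $\mathcal L_k(c)$. The proof does not apply to the larger set $\mathrm{leastcore}(c)\cap\mathcal K^*_k(c)$. We do not know whether (CCM) allows an element of this set to be found in time $2^{O(k)}$ times a polynomial.
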